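# Decentralized Control of a Scalar Plant with Substitutable Actions and Individual Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical controllers that act additively on a scalar linear plant and observe its state in independent Gaussian noise. Their actions are substitutable in the dynamics but not in the cost, which is a long-run quadratic average that can charge each controller for its own effort. Every controller can signal to every other through the plant. We prove that an explicit linear time-invariant strategy is optimal among all measurable strategies in two cases. If the plant pole satisfies $|a|\le1$, it is optimal for every $n$ and all positive weights and noise variances. If two controllers each pay for their own effort, it is optimal for every $a$. For $a\ne0$, this strategy has an irrational transfer function. The threshold $|a|=1$ is sharp: if $|a|>1$ and the penalty on disagreement between controllers grows, nonlinear strategies beat all linear ones by an unbounded factor.

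## I. Introduction

Few decentralized LQG problems have been solved exactly. When actions can serve as signals, nonlinear strategies may outperform all linear ones [3]. The usual remedy is a restriction on the information structure, such as partial nestedness [4] or quadratic invariance [5]. Asghari and Nayyar [1], [2] restricted the actions instead. They showed that if each controller can reproduce the others' effect on both the dynamics and the cost, then local linear strategies attain the finite-horizon centralized optimum.

The requirement on the cost fails as soon as each controller pays for its own effort. The centralized cost is then no longer a tight lower bound, and controllers have a reason to signal in order to share the effort evenly. We ask whether linear strategies remain optimal. For identical controllers, a scalar plant with pole $a$, and average cost, we prove the following.

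1. If $|a|\le1$, an explicit linear strategy is optimal for any number of controllers, however large the violation of substitutability in the cost.
2. For two controllers with individual effort costs, that strategy is optimal for every $a$.
3. If $|a|>1$ and disagreement is penalized heavily enough, no linear strategy is optimal, even a time-varying one.

The closest earlier work is that of Whittle and Rudge [6]. They optimized over *linear* strategies in a symmetric team of this kind and found a solution with no finite-dimensional realization (see also [7]). The linear solution below should be credited to that work. Our contribution is the matching lower bound over *all* strategies, which to our knowledge is new even for two controllers. Park and Sahai [8] determined the optimal cost of the general two-controller scalar problem within a constant factor. Corollary 1 gives its exact value in the symmetric case.

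Information inequalities have been used to prove linear optimality in two-stage problems by Bansal and Başar [9] and by Lu and Li [10], who found the exact linear region of Witsenhausen's problem. As in [10], we compare the cost of a deviation with an entropy bound on its benefit. Here the bound must cover two-way signaling over an infinite horizon. Our use of shifts of a Gaussian vector is related to Talagrand's transport inequality [11] and its proof by causal drifts [12]. The nonlinear strategy in item 3 builds on the quantization ideas of [3], [13].

### A. Notation

For a family $(\xi^1,\dots,\xi^n)$, write $\bar\xi=\frac1n\sum_i\xi^i$ and $\tilde\xi^i=\xi^i-\bar\xi$. The Euclidean norm is $|\cdot|$.

A *symbol* is a function $f(z)=\sum_{j\in\mathbb Z}f_jz^j$ with real coefficients that is analytic near the unit circle. The variable $z$ is the unit delay. We write $f^*(z)=f(1/z)$ and $|f|^2=ff^*$, and $\int f$ denotes the mean over the circle. A symbol is *causal* if $f_j=0$ for $j<0$, and *strictly causal* if also $f_0=0$. We write $f\equiv h$ when $f-h$ is causal. A symbol acts on a signal $\xi_{1:T}$ by
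$$f[\xi]_t=\sum_{u=1}^Tf_{t-u}\xi_u,\qquad 1\le t\le T.$$

## II. Substitutable Actions with Individual Costs

### A. System Model

There are $n\ge2$ controllers. The state and observations are real and satisfy
$$X_{t+1}=aX_t+\bar U_t+W_t,\qquad Y^i_t=X_t+V^i_t. \tag{1}$$
The variables $X_1\sim\mathcal N(0,\Sigma_x)$, $W_t\sim\mathcal N(0,\Sigma_w)$ and $V^i_t\sim\mathcal N(0,n)$ are mutually independent. The cost at time $t$ is
$$c_t=qX_t^2+\bar U_t^2+\frac{\rho}{n}\sum_{i=1}^n(\tilde U^i_t)^2. \tag{2}$$
Throughout, $q,\rho,\Sigma_x,\Sigma_w>0$, and we put
$$\mu=(n-1)\rho .$$
The variance of $V_t^i$ and the weight of $\bar U_t^2$ are normalizations. Any positive values reduce to these by rescaling the signals and the cost.

The limit $\rho=0$ satisfies the substitutability assumption of [1]. For $\rho=1$ the cost is $qX_t^2+\frac1n\sum_i(U^i_t)^2$, so each controller pays for its own effort. Larger values of $\rho$ add a further penalty on disagreement.

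### B. Information Structure

Controller $i$ chooses $U^i_t=g^i_t(Y^i_{1:t},U^i_{1:t-1})$, where $g_t^i$ is Borel measurable. By recursive substitution, $U^i_t$ is a function of $Y^i_{1:t}$.

**Problem 1.** Find a strategy $g=(g^1,\dots,g^n)$ that minimizes
$$\mathcal J(g)=\limsup_{T\to\infty}\mathcal J_T(g),\qquad \mathcal J_T(g)=\frac1T\,\mathrm E^g\sum_{t=1}^Tc_t .$$

The controllers need not use the same strategy. The problem is not partially nested, since $U^i_t$ affects $Y^j_{t+1}$ while controller $j\neq i$ never sees $Y^i_t$.

## III. Optimal Strategies

### A. A Linear Strategy

Define the symbols
$$P=1-az,\qquad C=q+|P|^2,\qquad F=\Sigma_w+|P|^2 .$$
For real $\lambda$, let $D$ be the positive root, at each point of the circle, of
$$\mu D^2+\big(\lambda+(1-\mu)|P|^2\big)D=CF. \tag{3}$$
As $\lambda$ increases, $D$ decreases continuously and strictly from $\infty$ to $0$. We fix the unique $\lambda$ for which $\int\log D=0$, and set
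$$M=\exp\Big(\sum_{j\ge1}(\log D)_jz^j\Big),\qquad K=\frac{P-M}{z}. \tag{4}$$
The symbols $M$, $1/M$ and $K$ are causal, with $M_0=1$ and $|M|^2=D$.

Let $g^\star$ be the strategy $U^i=K[Y^i]$. Put $\xi=(X_1,W_1,W_2,\dots)+P[\bar V]$, which has spectrum $F$ from time $2$ onward. By (1), every strategy satisfies
$$P[\bar Y]=z[\bar U]+\xi. \tag{5}$$
Under $g^\star$ this gives $M[\bar Y]=\xi$, and also $\tilde U^i=K[\tilde V^i]$. Since $\mathrm E\bar Y_t^2=\mathrm EX_t^2+1$, the cost of $g^\star$ is
$$\mathcal J^\star=\int\Big((q+|K|^2)\frac FD+\mu|K|^2\Big)-q. \tag{6}$$

### B. Main Results

**Theorem 1.** *Suppose that $|a|\le1$ or that $(n-1)\rho\le1$. Then $g^\star$ is optimal in Problem 1. Moreover, there is $c>0$, depending only on the model, such that every strategy $g$ satisfies*
$$\mathcal J(g)\ge\mathcal J^\star+c\,\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^n\mathrm E^g\big(U^i_t-K[Y^i]_t\big)^2. \tag{7}$$
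*If in addition $a\ne0$, then $K$ is not rational, and no linear time-invariant strategy of finite order is optimal.*

*Proof outline.* We expand the cost in the deviations $U^i-K[Y^i]$. The quadratic term is positive. The linear term can be negative, and it contains the benefit of signaling. To bound it, we shift the observations by filtered versions of the deviations of half of the controllers. Decentralization makes this change of variables volume preserving, so it preserves entropy. The resulting inequality bounds the linear term by a quadratic one. Suitable filters make this bound smaller than the quadratic cost at every frequency.

**Corollary 1.** *For $n=2$, $\rho=1$ and every real $a$, the minimum cost over all strategies is*
$$\int\Big(\sqrt{\lambda^2+4CF}-C-F\Big),\qquad\text{where}\quad\int\log\frac{\sqrt{\lambda^2+4CF}-\lambda}{2}=0 .$$

*Proof.* Here $\mu=1$, so Theorem 1 applies. Expanding $|K|^2=|P-M|^2$ and using $P=M+zK$ gives
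$$\int\frac{F|K|^2}{D}=\int\Big(\frac{F|P|^2}{D}-F\Big)+2aK_0,\qquad \int|K|^2=\int(D-|P|^2)-2aK_0 .$$
Substitute these in (6). By (3), $CF/D+D=\sqrt{\lambda^2+4CF}$. ∎

**Theorem 2.** *Fix $|a|>1$, $n$, $q$, $\Sigma_x$ and $\Sigma_w$. There are $c',c''>0$ such that, for all sufficiently large $\rho$:*

1. *every affine strategy, possibly time-varying, has cost at least $c'\rho/\log\rho$;*
2. *some nonlinear strategy has cost at most $c''(\rho\log\rho)^{2/3}$.*

The two theorems give the following characterization.

**Corollary 2.** *Fix $a$, $n$, $q$, $\Sigma_x$ and $\Sigma_w$. Problem 1 has a linear optimal strategy for every $\rho>0$ if and only if $|a|\le1$.*

Multiplying the state and observations at time $t$ by $(-1)^t$, and the actions by $(-1)^{t+1}$, replaces $a$ by $-a$ and $K(z)$ by $-K(-z)$. We therefore assume $a\ge0$ from now on.

**Remark 1.** Theorem 1 needs some restriction even when $\rho=1$. Let $a>1$. Since $M>0$ on $[0,1]$, we have $zK(z)<1-\sqrt a<0$ at $z=a^{-1/2}$. By Cauchy–Schwarz, $\int|K|^2$ has a positive lower bound depending only on $a$. Hence so does $\mathcal J^\star/\mu$. In contrast, applying $U^i_t=-aY^i_t$ every $\ell$ steps and zero otherwise costs $\mu a^2/\ell$ plus a quantity independent of $n$. Taking $\ell$ large and then $n$ large beats $g^\star$.

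## IV. Proof of Theorem 1

### A. Properties of $D$

Put
$$s=a|1-z|^2\in[0,4a],\qquad k=q+(1-a)^2,\qquad l=\Sigma_w+(1-a)^2,$$
so that $C=k+s$ and $F=l+s$. Let $\kappa=D-s$ and $\nu=\lambda+(1-\mu)(1-a)^2$. Then (3) reads
$$H:=\frac{CF}{D}=\mu\kappa+s+\nu. \tag{8}$$
When $D$, $H$ or $\kappa$ is given an argument, that argument is $s$. We also put $N=1+\mu$ and $d=(\nu-k-l)/N$.

**Lemma 1.** *We have $-d<\kappa<\min(k,l)$ and $H>s$. As a function of $s$, $\kappa$ is convex and $-1<\kappa'<0$. If $a>0$, then $K$ is not rational.*

*Proof.* If $\nu$ were equal to $\max(k,l)-\mu\min(k,l)$, the positive root of (3) would be $\min(C,F)$. But
$$\int\log\min(C,F)>\int\log|P|^2\ge0 .$$
So $\nu$ exceeds that value. This gives $-d<\min(k,l)$ and $D<\min(C,F)$. Hence $\kappa<\min(k,l)$ and $H>\max(C,F)>s$.

Substituting $s=D-\kappa$ in (8) gives $(k-\kappa)(l-\kappa)=ND(\kappa+d)$. Thus $\kappa>-d$ and
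$$s=R(\kappa):=\frac{(k-\kappa)(l-\kappa)}{N(\kappa+d)}-\kappa .$$
On $(-d,\min(k,l))$ the fraction is decreasing, so $R'<-1$. Also
$$R''=\frac{2(k+d)(l+d)}{N(\kappa+d)^3}>0.$$
The inverse of $R$ is therefore convex, with derivative in $(-1,0)$.

Suppose that $a>0$ and $K$ is rational. Then $D=MM^*$ is rational and invariant under $z\mapsto1/z$, so $\kappa$ is a rational function of $s$. The rational function $R$ has degree two. Degrees multiply under composition, which contradicts $R(\kappa(s))=s$. ∎

The next lemma is the only place where the hypothesis $a\le1$ is used.

**Lemma 2.** *If $a\le1$, there is a symbol $\beta\equiv-\mu\kappa$ with $|\beta|^2<\mu kl$ on the circle.*

*Proof.* If $a=0$, then $\kappa$ is constant and $\beta=0$ works. Otherwise, divide $s,k,l,D,H,\kappa,\nu,d$ and $\beta$ by $a$. This preserves (8) and the claim. We now have $s=|1-z|^2\in[0,4]$ and $\int\log D\ge0$. Put
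$$r=\sqrt{kl/\mu},\qquad\Omega=\kappa(0)-\kappa(4).$$

*Step 1: $\Omega\le3r$.* Suppose that $\Omega>3r$. By (8), $H(0)=H(4)-4+\mu\Omega>\mu\Omega$. Therefore $\kappa(0)=kl/H(0)<r/3$. The number $b=-\kappa(4)=4-D(4)$ then satisfies $8r/3<b<4$.

Put $p=\sqrt{kl/N}$ and $\sigma=(k+l)/N$. Since $p<r$, we have $b>8p/3$ and $p<3/2$. Equation (8) can be written as
$$p^2-ds=\kappa(s+\sigma+d)+\frac\mu N\kappa^2. \tag{9}$$
At $s=4$ it gives $d(4-b)\ge p^2+b\sigma+b(4-b)$. Hence
$$d>\tfrac83p+\tfrac14p^2+\tfrac23p\sigma. \tag{10}$$

Dropping the last term of (9) gives $D\le(s^2+\sigma s+p^2)/(s+\sigma+d)$, so
$$\int\log(s+\sigma+d)\le\int\log(s^2+\sigma s+p^2).$$
Factor $s^2+\sigma s+p^2=(s+4\sinh^2u_1)(s+4\sinh^2u_2)$, where $u_1,u_2$ have positive real parts and are real or complex conjugate. For $\operatorname{Re}u>0$,
$$s+4\sinh^2u=e^{2u}(1-e^{-2u}z)(1-e^{-2u}/z),$$
so $\int\log|s+4\sinh^2u|=2\operatorname{Re}u$. It follows that
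$$\sigma+d\le4\sinh^2(u_1+u_2)=\sigma+\tfrac12p^2+2p\sqrt{1+\sigma/4+p^2/16}.$$
Thus $d\le2p+\frac12p^2+\frac1{16}p^3+\frac14p\sigma$. Together with (10), this yields $\frac23<\frac p4+\frac{p^2}{16}$, which is false for $p<3/2$.

*Step 2: a bound on Fourier coefficients.* For a real even function $f$ on the circle, define the seminorm $\Gamma(f)=(\sum_{j\ge1}jf_j^2)^{1/2}$. For $0\le\theta\le\pi$, let
$$\varphi^\theta(e^{i\omega})=(\cos\omega-\cos\theta)_+,\qquad\psi_j=\int_0^\theta\cos(j\omega)\,d\omega .$$
Direct integration gives, for $j\ge1$,
$$\varphi^\theta_j=\frac{\psi_{j-1}-\psi_{j+1}}{2\pi j},\qquad\partial_\theta\varphi^\theta_j=\frac{\psi_j\sin\theta}{\pi}.$$
The differentiated series for $\Gamma(\varphi^\theta)^2$ converges uniformly and telescopes:
$$\partial_\theta\Gamma(\varphi^\theta)^2=\frac{\sin\theta}{\pi^2}\sum_{j\ge1}(\psi_{j-1}-\psi_{j+1})\psi_j=\frac{\theta\sin^2\theta}{\pi^2}.$$
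Since $\theta\sin\theta\le2(1-\cos\theta)$, integration gives $\Gamma(\varphi^\theta)\le(1-\cos\theta)/\pi$.

By Lemma 1, $\kappa$ is a convex increasing function of $\cos\omega$. Hence $\kappa-\kappa(4)$ is a nonnegative mixture of the functions $\varphi^\theta$. Evaluating at $\omega=0$ shows that the same mixture of the numbers $1-\cos\theta$ equals $\Omega$. By the triangle inequality,
$$\Gamma(\kappa)\le\Omega/\pi\le3r/\pi<r .$$

*Step 3: approximation by a causal symbol.* Nehari's theorem [14] states that the supremum-norm distance from a bounded function $f$ to the bounded functions with no negative Fourier coefficients equals the operator norm of $(f_{-i-j-1})_{i,j\ge0}$. For $f=\kappa$, the Hilbert–Schmidt norm of this matrix is $\Gamma(\kappa)$. So there is a bounded $h$, with no negative Fourier coefficients, such that $\|\kappa-h\|_\infty<r$.

Averaging $h(z)$ with $\overline{h(\bar z)}$ makes its coefficients real. Fejér means do not increase the supremum norm, and those of $\kappa$ converge uniformly. We may therefore take $h$ to be a polynomial. Set $\beta=\mu(h-\kappa)$. ∎

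### B. Choice of Filters

Put $m=\lceil n/2\rceil/\lfloor n/2\rfloor$, so that $1\le m\le2$.

**Lemma 3.** *If $a\le1$ or $\mu\le1$, there are a number $\tau>0$ and symbols $\alpha\equiv\beta\equiv-\mu\kappa$ such that, on the circle,*
$$G_1:=\frac{|\tau-\alpha|^2}{F}+\frac{m|\beta|^2}{D}<\frac{\tau C}{D},\qquad G_2:=\frac{|\alpha|^2}{mF}+\frac{|\beta|^2}{D}<\tau\mu. \tag{11}$$

*Proof.* Let $\delta=\kappa(0)-\kappa$, so that $0\le\delta\le s$ by Lemma 1. Set
$$\alpha=\mu(ml+\delta),\qquad\eta=H-s=H(0)-\mu\delta,\qquad\tau=\alpha+\eta .$$
Then $\tau$ is constant, $\eta>0$, and $0<\alpha\le\mu mF$. Multiplying the first inequality in (11) by $D/C$ shows that it is equivalent to
$$\frac{m|\beta|^2}{C}<\alpha+\frac{\eta s}{H}. \tag{12}$$
Since $\alpha^2/(mF)\le\mu\alpha$, the second inequality follows from
$$|\beta|^2<\mu D\eta=\mu\big(kl+s(k+l-\kappa)\big). \tag{13}$$
Both (12) and (13) hold wherever $|\beta|^2<\mu kl$, because $C\ge k$, $\alpha\ge\mu ml$ and $\kappa<k$. Lemma 2 therefore settles the case $a\le1$.

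If $\mu\le1$, take $\beta=-\mu\kappa$. Where $\kappa\ge0$, Lemma 1 gives $|\beta|^2<\mu kl$. Where $\kappa<0$, we have $|\kappa|=s-D<s<C$. Thus $|\beta|^2<\mu s|\kappa|$, which gives (13). At these points we also have
$$\frac{m|\beta|^2}{C}<2\mu|\kappa|,\qquad\alpha\ge\mu|\kappa|,\qquad\frac{\eta s}{H}=s-\frac{s^2}{H}\ge s-D=|\kappa| .$$
Here we used $\kappa(0)=D(0)>0$ and $DH=CF\ge s^2$. These three inequalities give (12). ∎

### C. An Entropy Inequality

Fix a strategy $g$ with finite cost, and define its deviations by
$$\epsilon^i=U^i-K[Y^i].$$
Each $\epsilon^i_t$ is a function of $Y^i_{1:t}$ alone. For random signals of length $T$, put $\langle\zeta,\zeta'\rangle=\frac1T\mathrm E\sum_t\zeta_t\zeta'_t$, with associated norm $\|\cdot\|$. Finiteness of the cost gives $\|\epsilon^i\|=O(1)$.

We first deal with boundary effects. The adjoint of $f[\cdot]$ is $f^*[\cdot]$, and causal symbols compose exactly. Only finitely many symbols occur below, so their coefficients are $O(\gamma^{|j|})$ for some $\gamma<1$. For any two of them, the matrix of $f[h[\cdot]]-(fh)[\cdot]$ has $(t,u)$ entry $O(\gamma^{t+u}+\gamma^{2T-t-u})$. Hence
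$$\big\|f[h[\epsilon^i]]-(fh)[\epsilon^i]\big\|^2=O\Big(\frac{1+B_T}{T}\Big),\qquad B_T=\sum_{j=1}^n\sum_{t\le T}\gamma^{T-t}\,\mathrm E(\epsilon^j_t)^2. \tag{14}$$
We have $\sum_{T\le2T_0}B_T=O(T_0)$. For each $T_0$ we can therefore choose $T\in[T_0,T_0+\sqrt{T_0}]$ with $B_T=O(\sqrt T)$. All limits below are taken along these horizons. By (14), symbols applied to deviations may then be multiplied with error $o(1)$.

Factor $F=|\Phi|^2$, where $\Phi=\phi_0+\phi_1z$ has a causal inverse. Define
$$Z=(1/\Phi)[\xi],\qquad Y^{\circ,i}=Y^i-(z/M)[\bar\epsilon].$$
By (5), $M[\bar Y]=\xi+z[\bar\epsilon]$. Thus $\bar Y^\circ=(\Phi/M)[Z]$ and $\tilde Y^{\circ,i}=\tilde V^i$. In other words, $Y^\circ$ is what the controllers would have observed under $g^\star$.

Define a positive definite quadratic form on $\mathbb R^{nT}$ by
$$Q(y)=\big|(M/\Phi)[\bar y]\big|^2+\frac1n\sum_i|\tilde y^i|^2 .$$
A *shear* is a map that adds to some coordinates a Borel function of the remaining coordinates. It is a bijection and preserves Lebesgue measure.

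**Lemma 4.** *There is a constant $c_0$, independent of $T$, such that any $Y'$ obtained from $Y$ by finitely many shears satisfies*
$$\mathrm EQ(Y')\ge\mathrm EQ(Y^\circ)-c_0 .$$

*Proof.* The covariance of $\xi$ differs only in its $(1,1)$ entry from that of $\Phi$ applied to standard white noise. Hence the covariance of $Z$ is the identity plus a matrix of rank at most one. Let $v$ be its one eigenvalue that may differ from $1$. This eigenvalue is bounded above and away from zero uniformly in $T$. Indeed, $\Phi$ and $1/\Phi$ are bounded, and the covariance of $\xi$ is bounded and at least $\min(\Sigma_x,\Sigma_w)I$.

The vectors $(\tilde V^i_t/\sqrt n)_i$ are standard Gaussian on the zero-sum subspace of $\mathbb R^n$. They are independent of each other and of $Z$. In coordinates orthonormal for $Q$, the Gaussian vector $Y^\circ$ therefore has
$$\mathrm EQ(Y^\circ)=nT-1+v$$
and differential entropy $\frac12(nT\log(2\pi e)+\log v)$.

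Since $z/M$ is strictly causal, $Y\mapsto Y^\circ$ is a composition of shears, performed in the order $t=T,\dots,1$. So $Y'$ has the same entropy as $Y^\circ$. Nonnegativity of relative entropy with respect to the standard Gaussian bounds that entropy by $\frac12(nT\log(2\pi)+\mathrm EQ(Y'))$. Hence $\mathrm EQ(Y')\ge nT+\log v$, and the claim follows. ∎

For every fixed strictly causal symbol $h$, we have
$$\langle V^i,h[\epsilon^j]\rangle=0,\qquad\langle Z,h[\bar\epsilon]\rangle=o(1). \tag{15}$$
The first identity follows from independence. For the second, apply Lemma 4 to $Y'^i=Y^{\circ,i}\pm T^{-1/2}(\Phi h/M)[\bar\epsilon]$. This gives $\pm2T^{-1/2}\langle Z,h[\bar\epsilon]\rangle\ge-O(1/T)$.

### D. The Cost of a Deviation

Take $\tau,\alpha,\beta$ from Lemma 3, and write $\sum'$ for $\frac1{n(n-1)}\sum_i$. Define
$$L=-2\big\langle Z,(z\alpha/\Phi)[\bar\epsilon]\big\rangle+2{\sum}'\big\langle\tilde V^i,(z\beta/M)[\tilde\epsilon^i]\big\rangle .$$

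**Lemma 5.** *The cost satisfies*
$$\mathcal J_T(g)=\mathcal J^\star+L+\big\langle\bar\epsilon,(C/D)[\bar\epsilon]\big\rangle+\mu{\sum}'\|\tilde\epsilon^i\|^2+o(1).$$

*Proof.* We have $\mathcal J_T(g)=q\|X\|^2+\|\bar U\|^2+\mu\sum'\|\tilde U^i\|^2$, where
$$X=\bar Y^\circ-\bar V+(z/M)[\bar\epsilon],\qquad\bar U=K[\bar Y^\circ]+(P/M)[\bar\epsilon],\qquad\tilde U^i=K[\tilde V^i]+\tilde\epsilon^i .$$
The terms free of deviations tend to $\mathcal J^\star$. The quadratic terms are as stated, since $(q+|P|^2)/|M|^2=C/D$. The cross term between $\bar V$ and $(z/M)[\bar\epsilon]$ vanishes by (15).

Up to $o(1)$, the remaining cross terms are $2\langle Z,f[\bar\epsilon]\rangle+2\sum'\langle\tilde V^i,\mu K^*[\tilde\epsilon^i]\rangle$, where $f=\Phi^*(qz+K^*P)/D$. Using $K^*=z(P^*-M^*)$, we obtain
$$f=\frac z\Phi\Big(H-\frac{FP}{M}\Big),\qquad\mu K^*=\frac zM\,\mu(P^*M-D).$$
Since $zF$ and $zP^*$ are causal,
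$$\frac{FP}{M}=F+\frac{zFK}{M}\equiv s,\qquad P^*M=|P|^2-zP^*K\equiv s .$$
By (8), $H-FP/M\equiv\mu\kappa\equiv-\alpha$. Also $\mu(P^*M-D)\equiv-\mu\kappa\equiv\beta$. Thus $f+z\alpha/\Phi$ and $\mu K^*-z\beta/M$ are strictly causal. By (15), the cross terms equal $L+o(1)$. ∎

### E. The Benefit of Signaling

**Lemma 6.** *With $G_1$ and $G_2$ as in (11),*
$$-\tau L\le\langle\bar\epsilon,G_1[\bar\epsilon]\rangle+{\sum}'\langle\tilde\epsilon^i,G_2[\tilde\epsilon^i]\rangle+o(1).$$

*Proof.* Let $S$ be a set of $\lceil n/2\rceil$ controllers, and let a superscript $S$ denote the average over $S$. Put $b^i=1$ for $i\in S$ and $b^i=-m$ otherwise. Then
$$\bar b=0,\qquad\frac1n\sum_i(b^i)^2=m,\qquad\frac1n\sum_ib^i\tilde V^i=m\tilde V^S .$$
Define
$$Y'^i=Y^i+\frac{z(b^i\beta-\alpha)}{\tau M}[\epsilon^S].$$

This map is a composition of shears. Because the strategy is decentralized, $\epsilon^S$ depends only on the observations of the controllers in $S$. Shifting all the other controllers' observations is therefore a single shear, even though its filter need not be causal. For $i\in S$, the filter $z(\beta-\alpha)/(\tau M)$ is strictly causal. These remaining shifts are shears when performed in the order $t=T,\dots,1$.

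Write $\epsilon^S=\bar\epsilon+\tilde\epsilon^S$. Up to an error of norm $o(1)$, we have $(M/\Phi)[\bar Y']=Z+A^S/\tau$, where
$$A^S=\frac{z(\tau-\alpha)}{\Phi}[\bar\epsilon]-\frac{z\alpha}{\Phi}[\tilde\epsilon^S].$$
Also $\tilde Y'^i=\tilde V^i+b^iB^S/\tau$, where $B^S=(z\beta/M)[\bar\epsilon+\tilde\epsilon^S]$. Multiplying the inequality of Lemma 4 by $\tau^2/T$ gives
$$2\tau\langle Z,A^S\rangle+2\tau m\langle\tilde V^S,B^S\rangle+\|A^S\|^2+m\|B^S\|^2\ge-o(1). \tag{16}$$

Now average over all choices of $S$. For families $(\zeta^i)$ and $(\chi^i)$ that sum to zero, the formulas for sampling without replacement give
$$\operatorname{avg}_S\zeta^S=0,\qquad\operatorname{avg}_S\langle\zeta^S,\chi^S\rangle=\frac1m{\sum}'\langle\zeta^i,\chi^i\rangle .$$
The first two terms of (16) therefore average to $\tau L$. By (14), the last two average to $\langle\bar\epsilon,G_1[\bar\epsilon]\rangle+\sum'\langle\tilde\epsilon^i,G_2[\tilde\epsilon^i]\rangle+o(1)$. ∎

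### F. Completion of the Proof

Lemmas 5 and 6 give
$$\mathcal J_T(g)\ge\mathcal J^\star+\Big\langle\bar\epsilon,\Big(\frac CD-\frac{G_1}{\tau}\Big)[\bar\epsilon]\Big\rangle+{\sum}'\Big\langle\tilde\epsilon^i,\Big(\mu-\frac{G_2}{\tau}\Big)[\tilde\epsilon^i]\Big\rangle-o(1).$$
By Lemma 3 and compactness of the circle, both symbols have a positive lower bound. By Parseval's identity, their quadratic forms have the same lower bound. Hence
$$\mathcal J_T(g)\ge\mathcal J^\star+c\sum_i\|\epsilon^i\|^2-o(1),$$
where $c>0$ does not depend on $g$. Since $T\ge T_0$ and $T/T_0\to1$, taking the upper limit as $T_0\to\infty$ proves (7).

Finally, suppose that controller $i$ uses a linear time-invariant law with impulse response $(K^i_j)_{j\ge0}$ different from that of $K$. Let $j$ be the first index at which they differ. For $t>j$, the deviation $\epsilon^i_t$ equals $(K^i_j-K_j)V^i_{t-j}$ plus a variable independent of $V^i_{t-j}$. Thus $\mathrm E(\epsilon^i_t)^2\ge n(K^i_j-K_j)^2$, and (7) shows that the strategy is not optimal. When $a>0$, Lemma 1 shows that this applies to every such law of finite order. ∎

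## V. Proof of Theorem 2

In this section $a>1$, and all constants are independent of $\rho$ and of time.

### A. Affine Strategies

Fix an affine strategy and a window of $\ell$ consecutive times starting at $t_0\ge2$. Let $\mathbf K^i$ be the lower triangular $\ell\times\ell$ matrix of gains from controller $i$'s observations in the window to its actions there.

The noises $(W_{t-1},V^1_t,\dots,V_t^n)$, for $t$ in the window, are centered and independent of all earlier noises. So the expected cost in the window is at least the expected cost of the linear response to these noises alone. That is at least $\min(\Sigma_w,n)$ times the cost of the response to any deterministic noise sequence of unit norm. We consider two cases, with $\eta=(a-1)/2$.

*Case 1: $|\mathbf K^iy|>\eta|y|$ for some $i$ and $y$.* Take $v^i=y$, $v^j=0$ for $j\ne i$, $w_{t_0-1}=0$, and $w_t=-(\mathbf K^iy)_t/n$ for $t\ge t_0$. The state response is zero, and only controller $i$ acts. The cost is at least $\rho(n-1)n^{-2}|\mathbf K^iy|^2$, while the squared norm of the noise is at most $(1+\eta^{-2})|\mathbf K^iy|^2$. The expected cost in the window is therefore at least a positive constant times $\rho$.

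*Case 2: every $\mathbf K^i$ has operator norm at most $\eta$.* Take $w_{t_0-1}=1$ and all other noises zero. By causality, $|\bar u_{t_0:t}|\le\eta|x_{t_0:t}|$, so
$$|x_{t_0:t+1}|\ge|a\,x_{t_0:t}+\bar u_{t_0:t}|\ge(1+\eta)|x_{t_0:t}| .$$
The cost of this response is at least $q(1+\eta)^{2(\ell-1)}$.

Choose $\ell=O(\log\rho)$ with $(1+\eta)^{2(\ell-1)}\ge\rho$. Every window then costs at least a positive constant times $\rho$, which proves the first claim.

### B. A Nonlinear Strategy

The controllers alternate between two steps. A small action first moves the state away from the thresholds of a quantizer. A large quantized correction follows, on which they agree with high probability.

Let $1\le h\le\Delta$ and $\Delta'=a\Delta+h$. For odd $t$, with a deterministic offset $\theta_t\in[0,\Delta)$, set
$$U^i_t=h\Big\lfloor\frac{Y^i_t-\theta_t}{\Delta}\Big\rfloor,\qquad U^i_{t+1}=-a\Delta'\Big\lfloor\frac{Y^i_{t+1}-a\theta_t+h/(2n)}{\Delta'}\Big\rfloor .$$
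Since $|U^i_{t+1}+aY^i_{t+1}|=O(\Delta)$, we have $\mathrm EX_{t+2}^2=O(\Delta^2)$. Since $|U^i_t|\le|Y^i_t|+2\Delta$, all states and actions have second moment $O(\Delta^2)$.

*Disagreement at time $t$.* If $\theta_t$ were uniform, the squared difference between the floors of controllers $i$ and $j$ would have conditional mean at most $u+u^2$, where $u=|V^i_t-V^j_t|/\Delta$. The law of the observations at time $t$ does not depend on $\theta_t$. We can therefore choose the offsets successively so that
$$\mathrm E\sum_i(\tilde U^i_t)^2=O(h^2/\Delta).$$

*Disagreement at time $t+1$.* Suppose that $W_t$ and all $V^i_t$, $V^i_{t+1}$ are smaller in absolute value than $r=h/(2n(a+2))$. Let $j$ be the smallest of the $n$ floors at time $t$. Every floor is $j$ or $j+1$, so
$$j\Delta-r<X_t-\theta_t<(j+1)\Delta+r,\qquad hj\le\bar U_t\le h(j+1)-\frac hn .$$
By (1), every controller $i$ then has
$$j\Delta'<Y^i_{t+1}-a\theta_t+\frac h{2n}<(j+1)\Delta' .$$
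All controllers thus take the same action at time $t+1$.

The noise condition fails with probability $O(e^{-2c_1h^2})$ for some $c_1>0$. In every case, any two controllers $i,i'$ satisfy
$$|U^i_{t+1}-U^{i'}_{t+1}|\le a\big(\Delta'+|V^i_{t+1}-V^{i'}_{t+1}|\big).$$
By Cauchy–Schwarz, $\mathrm E\sum_i(\tilde U^i_{t+1})^2=O(\Delta^2e^{-c_1h^2})$.

The average cost is therefore
$$O\big(\Delta^2+\rho h^2/\Delta+\rho\Delta^2e^{-c_1h^2}\big).$$
Taking $h^2=(\log\rho)/c_1$ and $\Delta=(\rho\log\rho)^{1/3}$ proves the second claim. ∎

## VI. Concluding Remarks

For identical controllers and a scalar plant with $|a|\le1$, substitutability in the dynamics alone makes linear strategies optimal. The same holds for every $a$ when two controllers pay for their own effort. For $a\neq0$, the price of individual costs is that the finite-dimensional filters of [1] give way to an irrational one.

We have not determined the optimal strategy when $|a|>1$ and $(n-1)\rho>1$. Theorem 2 and Remark 1 show that $g^\star$ can fail there. Unequal controllers and general vector plants also remain open.
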